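# autoMALA is ergodic: Convergence from every starting point for light-tailed, heavy-tailed and log-concave targets

Claude

*Autonomous unpublished manuscript*

## Abstract

autoMALA is a variant of the Metropolis-adjusted Langevin algorithm that searches for a step size at every iteration and moves only if the reverse search agrees. Biron-Lattes et al. (2024) proved that it leaves the target invariant, and conjectured that it is irreducible under reasonable conditions. The convergence guarantees obtained since then require changing the algorithm. We prove the conjecture for the original algorithm on light-tailed, heavy-tailed and strictly log-concave targets that do not oscillate along half-lines, on all polynomial potentials, and on Neal's funnel. In each case the chain is aperiodic, Harris recurrent, and converges in total variation from every starting point, whatever the dimension, initial step size and mass matrix. For Gaussian-like tails we also prove a polynomial rate of convergence, and we show that in general this rate cannot be made geometric.

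## 1 INTRODUCTION

The Metropolis-adjusted Langevin algorithm (MALA) uses one step size everywhere, which is a poor choice when the scale of the target $\pi$ changes from region to region. autoMALA (Biron-Lattes et al., 2024) doubles or halves the step size at each iteration until the acceptance ratio crosses a random threshold. It then repeats the search from the proposal, and rejects unless the two searches agree. The main theorem of that paper (Theorem 3.4) states that the resulting kernel leaves $\pi$ invariant.

Invariance alone does not imply that the chain converges to $\pi$. For MALA, convergence follows because every region can be reached in one step. For autoMALA, the reversibility check can forbid a move for all values of the thresholds, and it is not even clear that the chain can leave its starting point. Biron-Lattes et al. therefore left irreducibility as an open problem.

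In this work we strengthen invariance to convergence from every starting point. We first show that the only possible obstruction is a point at which every proposal is rejected. We then rule out such points for broad classes of targets, which include the normal, banana and funnel benchmarks of the original paper. The main tool is a monotonicity formula for the leapfrog energy error, valid for any differentiable potential. Finally, we show that convergence on Gaussian-like targets is at least polynomially fast, and can be no faster. Proofs are given in the supplement.

**Related work.** The closest result is due to Liu et al. (2025). Their AutoStep sampler replaces the autoMALA criterion by a symmetric one, and they prove irreducibility and aperiodicity by a one-step argument that depends on this change. They note that neither property had been established for autoMALA, and observe numerically that its criterion gives low acceptance rates in the tails. We are not aware of any earlier irreducibility theorem for the original algorithm. Liu et al. and Bou-Rabee et al. (2024) also simplify the invariance proof by treating the step size as an auxiliary variable, and our Lemma A.1 is in the same spirit.

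Several papers study neighbouring samplers. Roberts and Tweedie (1996a) analyze MALA with a fixed step size. Grazzi et al. (2026) and Qin (2026) bound spectral gaps when the step size is randomized. Tran et al. (2026) study reversibility failures in locally adaptive Hamiltonian Monte Carlo. Durmus et al. (2023) prove irreducibility of the No-U-Turn sampler, where one-step arguments also fail.

We use four standard techniques:

- lower semicontinuous transition densities (Meyn and Tweedie, 2009);
- the passage from almost every starting point to every starting point for Metropolis chains (Tierney, 1994);
- weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu et al., 2022);
- holding probabilities as an obstruction to geometric ergodicity (Roberts and Tweedie, 1996b).

## 2 BACKGROUND

Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^d$. Fix a positive definite mass matrix $M$ and an initial step size $\epsilon_{\rm init}>0$. Write $\epsilon_j=2^j\epsilon_{\rm init}$ for $j\in\mathbb Z$, and $H(x,p)=U(x)+\frac12p^\top M^{-1}p$. A leapfrog step of size $\epsilon_j$ followed by a momentum flip is the involution $L_j(x,p)=(y,p')$, where

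$$y=x+\epsilon_jM^{-1}\big(p-\tfrac{\epsilon_j}2\nabla U(x)\big),\qquad p'=-p+\tfrac{\epsilon_j}2\big(\nabla U(x)+\nabla U(y)\big).$$

Its energy error at $z=(x,p)$ is $E_j(z)=H(L_jz)-H(z)$. Note that $E_j(L_jz)=-E_j(z)$.

autoMALA draws thresholds $a<b$ uniformly in $(0,1)$. We work with $\alpha=-\log a$ and $\beta=-\log b$, which are the larger and the smaller of two independent standard exponential variables. The step size selector (Biron-Lattes et al., 2024, Algorithm 2) returns the exponent

$$J(z)=\begin{cases}\min\{j\ge0:E_{j+1}(z)>\beta\}&\text{if }E_0(z)\le\beta,\\ 0&\text{if }\beta<E_0(z)<\alpha,\\ \max\{j<0:E_j(z)<\alpha\}&\text{if }E_0(z)\ge\alpha.\end{cases}\tag{1}$$

From $x$, one iteration draws $p\sim\mathcal N(0,M)$ and $(\alpha,\beta)$, and sets $z=(x,p)$ and $j=J(z)$. If $J(L_jz)=j$, the chain moves to the position of $L_jz$ with probability $\min\{1,e^{-E_j(z)}\}$. Otherwise it stays at $x$. We denote this kernel on $\mathbb R^d$ by $P$. The tuning parameters are held fixed, and no unadjusted steps are used.

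It is convenient to index a step by its endpoints. The unique state at $x$ that $L_j$ sends to position $y$ is

$$z_j(x,y)=\big(x,\ M(y-x)/\epsilon_j+\tfrac{\epsilon_j}2\nabla U(x)\big),$$

and $L_jz_j(x,y)=z_j(y,x)$. With $\|v\|^2=v^\top M^{-1}v$, expanding the squares gives

$$E_j(z_j(x,y))=U(y)-U(x)-\tfrac12(y-x)\cdot\big(\nabla U(x)+\nabla U(y)\big)+\tfrac{\epsilon_j^2}8\big(\|\nabla U(y)\|^2-\|\nabla U(x)\|^2\big).\tag{2}$$

## 3 ERGODICITY OF AUTOMALA

We call $P$ *ergodic* if it is $\pi$-irreducible, aperiodic and positive Harris recurrent, and $\|P^n(x,\cdot)-\pi\|_{\rm TV}\to0$ for every $x\in\mathbb R^d$. Sample averages of any $\pi$-integrable function then converge almost surely from every starting point (Tierney, 1994, Theorem 3). We call $x$ *absorbing* if $P(x,\{x\})=1$.

The argument has four parts.

1. **Connectivity:** The pairs of points between which a move is possible form an open symmetric set. Since $\mathbb R^d$ is connected, it suffices to show that no point is absorbing.
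2. **Blocked moves:** Suppose that $x$ is absorbing. For every $y$, the step between $x$ and $y$ must be blocked at one of its two ends, because doubling the step from that end fails to raise the energy.
3. **Reflection:** If it is blocked at $y$, an explicit function increases when $y$ is replaced by the landing point of the doubled step. Iterating this inequality shows that the block cannot be at $y$ for all distant $y$.
4. **Tails:** The remaining alternative is incompatible with the tail behaviour of the target.

### 3.1 Theoretical results

Our first two assumptions are those of Biron-Lattes et al. for a positive density, with one derivative fewer.

**Assumption 3.1** (Smoothness). $U$ is finite and continuously differentiable on $\mathbb R^d$.

**Assumption 3.2** (Tails). $U(y)\to\infty$ as $|y|\to\infty$.

The third concerns one half-line at a time and requires no uniformity.

**Assumption 3.3** (No oscillation). For every $y$ and every unit vector $e$, there is an interval $[r_0,\infty)$ on which $r\mapsto e\cdot\nabla U(y+re)$ is either convex or concave.

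Assumption 3.3 holds whenever $U$ is given by a finite formula in arithmetic operations, exponentials and logarithms. Indeed, functions of one variable of this kind are closed under differentiation and eventually have constant sign (Hardy, 1910).

**Theorem 3.4** (Ergodicity criterion). *Under Assumptions 3.1 and 3.2, $P$ is $\pi$-reversible. It is ergodic if and only if it has no absorbing point.*

We now state our main result.

**Theorem 3.5** (Ergodicity). *Suppose that Assumptions 3.1–3.3 hold, together with any one of the following:*

1. *(light tails) $|\nabla U(y)|\to\infty$ as $|y|\to\infty$;*
2. *(heavy tails) $\nabla U\to0$ along every half-line;*
3. *(log-concavity) $U$ is strictly convex;*
4. *(polynomial potential) $U$ is a polynomial.*

*Then $P$ is ergodic for every $\epsilon_{\rm init}>0$ and every mass matrix $M$.*

Cases 1–3 impose no growth rate, Lipschitz condition or bound on the step size. Cases 1, 2 and 4 allow multimodal targets. Assumption 3.3 can be dropped if long steps always raise the energy.

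**Theorem 3.6** (Oscillating targets). *Suppose that Assumptions 3.1 and 3.2 hold and that, for every $x$, the set $\{y:E_0(z_0(x,y))\le0\}$ is bounded. Then $P$ is ergodic. The last condition holds for all $\epsilon_{\rm init}$ and $M$ if $U(y)/|y|^2\to\infty$, or if $\nabla U(y)=Ay+o(|y|)$ with $A$ positive definite.*

Algorithm 1 of Biron-Lattes et al. redraws $M$ at each iteration, and takes $M=I$ with probability at least $1/3$. The resulting mixture kernel is ergodic whenever the kernel with $M=I$ is (see the proof of Theorem 3.4).

### 3.2 Rate of convergence

In the tails of a Gaussian target, the selector proposes steps that lower the energy by a large amount. The reverse search almost never selects such a step. This limits the rate of convergence.

**Theorem 3.7** (Polynomial rate).

*(a) Suppose that Assumption 3.1 holds and $\nabla U(y)=Ay+o(|y|)$ with $A$ positive definite. For every $\epsilon_{\rm init}$ and $M$ there are $C,\gamma>0$ such that, for all $n\ge1$ and all initial laws $\mu\ll\pi$,*

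$$\|\mu P^n-\pi\|_{\rm TV}\le C\,\|\mathrm d\mu/\mathrm d\pi\|_{L^2(\pi)}\,n^{-\gamma}.$$

*(b) Let $\pi=\mathcal N(0,I)$ and $M=I$, and suppose that $\log_2\epsilon_{\rm init}\notin\mathbb Z$. Let $\mu$ be $\pi$ conditioned on $\{x_1>0\}$. Then there is $\gamma'<\infty$ such that $\|\mu P^n-\pi\|_{\rm TV}\ge n^{-\gamma'}$ for all large $n$.*

A reversible geometrically ergodic chain has an $L^2$ spectral gap (Roberts and Rosenthal, 1997). Hence in (b) autoMALA is not geometrically ergodic, and Theorem 3.5 cannot be strengthened to a geometric rate.

## 4 EXAMPLES

All targets in this section satisfy Assumptions 3.1–3.3.

### 4.1 Standard models

Case 1 of Theorem 3.5 covers finite mixtures of Gaussians, and linear regression with Student errors and a Gaussian prior. Case 2 covers multivariate Student and Cauchy distributions. Case 3 covers logistic and Poisson regression with a Gaussian prior, or with a flat prior when the posterior is proper. Case 4 covers the normal and banana benchmarks of Biron-Lattes et al.

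### 4.2 Neal's funnel

For $d\ge2$ and scale $\kappa>0$, the funnel has potential

$$U(t,\zeta)=\frac{t^2}{18}+\frac{(d-1)t}{2\kappa}+\frac12e^{-t/\kappa}|\zeta|^2,\qquad(t,\zeta)\in\mathbb R\times\mathbb R^{d-1}.$$

It falls under none of the four cases, but the criterion of Theorem 3.4 can be checked directly.

**Proposition 4.1** (Funnel). *On Neal's funnel, $P$ is ergodic for all $d\geq2$, $\kappa$, $\epsilon_{\rm init}$ and $M$.*

## 5 CONCLUSION

We have shown that autoMALA, without modification, converges from every starting point on broad classes of targets, and that its rate can be polynomial even for a normal target.

We have not decided whether Assumptions 3.1 and 3.2 alone imply ergodicity. By Theorem 3.4, this is exactly the question of whether an absorbing point can exist under those assumptions. In particular, our results do not cover every non-log-concave target that mixes light and heavy directions, and we do not treat the horseshoe posteriors of the original paper. The optimal exponent in Theorem 3.7 and the analysis of round-based tuning also remain open.

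## References

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Annals of Statistics*, 50(6).

Biron-Lattes, M., Surjanovic, N., Syed, S., Campbell, T., and Bouchard-Côté, A. (2024). autoMALA: Locally adaptive Metropolis-adjusted Langevin algorithm. *AISTATS*, PMLR 238:4600–4608.

Bou-Rabee, N., Carpenter, B., and Marsden, M. (2024). GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo. arXiv:2404.15253.

Durmus, A., Gruffaz, S., Kailas, M., Saksman, E., and Vihola, M. (2023). On the convergence of dynamic implementations of Hamiltonian Monte Carlo and No U-Turn samplers. arXiv:2307.03460.

Grazzi, S., Livingstone, S., and Riou-Durand, L. (2026). On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710.

Hardy, G. H. (1910). *Orders of Infinity*. Cambridge University Press.

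Liu, T., Surjanovic, N., Biron-Lattes, M., Bouchard-Côté, A., and Campbell, T. (2025). AutoStep: Locally adaptive involutive MCMC. *ICML*, PMLR 267:39624–39650.

Meyn, S. P. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd edition. Cambridge University Press.

Qin, Q. (2026). A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electronic Communications in Probability*, 2.

Roberts, G. O. and Tweedie, R. L. (1996a). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 2(4).

Roberts, G. O. and Tweedie, R. L. (1996b). Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. *Biometrika*, 83(1).

Röckner, M. and Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis*, 185(2).

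Tierney, L. (1994). Markov chains for exploring posterior distributions. *Annals of Statistics*, 22(4).

Tran, J. H., Kleppe, T. S., and Bou-Rabee, N. (2026). Locally adaptive step sizes for Hamiltonian Monte Carlo methods. arXiv:2610.16506.

# Supplementary Materials

## A PROOFS

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### A.1 The criterion

**Proof of Theorem 3.4.** By Lemma A.1 below, $P(x,\mathrm dy)=k(x,y)\,\mathrm dy+h(x)\delta_x(\mathrm dy)$, where $k$ is lower semicontinuous and $\pi(x)k(x,y)$ is symmetric. This gives reversibility. An absorbing point clearly prevents ergodicity, so suppose that there is none.

Let $k_n$ be the $n$-fold composition of $k$, so that $P^n(x,\mathrm dy)\ge k_n(x,y)\,\mathrm dy$. By Fatou's lemma, $k_n$ is lower semicontinuous. Hence $k_n(x,y)>0$ and $k_m(y,w)>0$ imply $k_{n+m}(x,w)>0$. Every $x$ has some $y$ with $k(x,y)>0$, so $k_2(x,x)>0$ by symmetry.

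It follows that "$k_{2n}(x,y)>0$ for some $n\ge1$" is an equivalence relation with open classes. Since $\mathbb R^d$ is connected, there is only one class. As $k_2(y,y)>0$, we have $k_{2n}(x,y)>0$ for all large $n$, and adding one initial step gives the same for odd indices. So for every $x$ and every $B$ with $\pi(B)>0$, we have $P^n(x,B)>0$ for all large $n$. Thus $P$ is $\pi$-irreducible and aperiodic.

A $\pi$-irreducible aperiodic kernel with invariant law $\pi$ is positive recurrent and converges in total variation from $\pi$-almost every point (Tierney, 1994, Theorem 1). For arbitrary $x$, conditioning on the first move gives

$$\|P^n(x,\cdot)-\pi\|_{\rm TV}\le h(x)^n+\sum_{i=0}^{n-1}h(x)^i\int k(x,y)\,\|P^{n-1-i}(y,\cdot)-\pi\|_{\rm TV}\,\mathrm dy.$$

Since $h(x)<1$, this tends to zero by dominated convergence. Every bounded harmonic function is therefore constant, which for a recurrent chain is equivalent to Harris recurrence (Tierney, 1994, Theorem 2).

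Finally, consider a mixture over $M$ that gives positive weight to an ergodic kernel $P$. It is reversible, has a density off the diagonal, and dominates a positive multiple of $P$. It is thus irreducible and aperiodic with no absorbing point, and the previous paragraph applies to it. ∎

**Lemma A.1.** *Let $\omega_j(x,y)$ be the probability over $(\alpha,\beta)$ that $J(z_j(x,y))=J(z_j(y,x))=j$. Then $P(x,\mathrm dy)=k(x,y)\,\mathrm dy+h(x)\delta_x(\mathrm dy)$, where for constants $c_j>0$*

$$\pi(x)k(x,y)=\sum_{j\in\mathbb Z}c_j\,\omega_j(x,y)\exp\big(-\max\{H(z_j(x,y)),H(z_j(y,x))\}\big).\tag{3}$$

*Each $\omega_j$ is continuous and $k$ is lower semicontinuous. A point $x$ is absorbing if and only if $\omega_j(x,y)=0$ for all $j$ and $y$.*

*Proof.* If $(p,\nabla U(x))\neq(0,0)$, then $E_j(z)\to0$ as $j\to-\infty$, and $E_j(z)\to\infty$ as $j\to\infty$ by Assumption 3.2. So $J(z)$ is well defined. The excluded states are fixed by every $L_j$. Hence for $p\ne0$ both the forward and the reverse search terminate.

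Now sum over the selected exponent, and make the affine change of variable from $p$ to $y$. This gives (3). The event defining $\omega_j$ depends on comparisons of $\alpha$ and $\beta$ with finitely many continuous functions of $(x,y)$. Ties have probability zero, so $\omega_j$ is continuous by dominated convergence. A sum of nonnegative continuous functions is lower semicontinuous, and such a sum has zero integral only if every term vanishes. ∎

**Lemma A.2** (Blocked moves). *Let $x$ be absorbing.*

*(a) For every $y$, we have $\max\{E_0,E_1\}\le0$ at one of the two states $z_0(x,y)$ and $z_0(y,x)$.*

*(b) For $j\ge1$, the state $z=z_j(x,x)$ satisfies $E_{j+1}(z)\le\max_{0\le i\le j}E_i(z)$.*

*Proof.* (a) Suppose that both maxima are positive. With positive probability, $\beta$ is smaller than both and $\alpha>|E_0(z_0(x,y))|$. Each state then has either $\beta<E_0<\alpha$ or $E_0\le\beta<E_1$. By (1), both select the exponent $0$, so $\omega_0(x,y)>0$. This contradicts Lemma A.1.

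(b) Here $L_jz=z$ and $E_j(z)=0$. If the inequality fails, then with positive probability $\beta$ lies strictly between its two sides, and $J(z)=j$. So $\omega_j(x,x)>0$, again a contradiction. ∎

### A.2 Absence of absorbing points

In this subsection we suppose that $x$ is absorbing and seek a contradiction. The change of variables $y\mapsto M^{1/2}(y-x)/\epsilon_{\rm init}$, $p\mapsto M^{-1/2}p$ preserves the algorithm and all hypotheses of Theorems 3.5 and 3.6. We may therefore assume that

$$x=0,\qquad U(0)=0,\qquad M=I,\qquad\epsilon_{\rm init}=1.$$

Write $g=\nabla U$ and $G=g(0)$, and define

$$\begin{aligned}\Phi(y)&=E_0(z_0(0,y))=U(y)+\tfrac12\big|y-\tfrac12g(y)\big|^2-\tfrac12\big|y+\tfrac12G\big|^2,\\ Ty&=-y-g(y),\\ f(y)&=y\cdot g(y)-U(y)-\tfrac14|g(y)|^2-\tfrac14|G|^2.\end{aligned}$$

Call $y$ *good* if

$$\Phi(y)\ge0\quad\text{and}\quad f(Ty)\ge f(y)+\tfrac14|g(Ty)-g(y)|^2,\tag{4}$$

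and *bad* otherwise. Lemmas A.3–A.7 below use this notation and Assumptions 3.1 and 3.2.

**Proof of Theorem 3.6.** Bad points have $\Phi\le0$ by Lemma A.3, and they form an unbounded set by Lemma A.5. This contradicts the hypothesis, so Theorem 3.4 applies. The hypothesis holds in the two stated cases. In the first, $\Phi(y)\ge U(y)-\frac12|y+\frac12G|^2$. In the second, (2) gives $\Phi(y)=\frac18|Ay|^2+o(|y|^2)$, with $A$ expressed in the new coordinates. ∎

**Proof of Theorem 3.5.** By Theorem 3.4, it suffices to reach a contradiction in each case.

**Light tails.** We first show that $U(y)/|y|\to\infty$. Suppose that $U(y_n)\le C|y_n|$ with $|y_n|\to\infty$. A minimizer $y_n'$ of $U(\cdot)+2C|\cdot-y_n|$ satisfies $|g(y_n')|\le2C$ and $2C|y_n'-y_n|\le C|y_n|-\inf U$. Then $|y_n'|\to\infty$, contradicting $|g|\to\infty$.

So the limiting slope in Lemma A.6 is infinite on every half-line. Since $|g|>|G|$ outside a ball, Lemma A.6(c) shows that all distant points are good. This contradicts Lemma A.5.

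**Heavy tails with $G=0$.** Let $y$ be bad and so distant that $U>0$ at all points of norm at least $|y|$. By Lemma A.3, $\Phi(2y)\le-\frac38|g(2y)|^2$. If $g(2y)=0$ then $\Phi(2y)=U(2y)>0$, which is impossible. So $\Phi(2y)<0$, and $2y$ is bad. By induction $\Phi(2^ny)<0$ for all $n\geq1$, contradicting Lemma A.6(b). Hence all distant points are good, which contradicts Lemma A.5.

**Heavy tails with $G\ne0$.** Let $z=z_j(0,0)=(0,\frac12\epsilon_jG)$ and $e=G/|G|$. The position of $L_iz$ is $\frac12\epsilon_i(\epsilon_j-\epsilon_i)G$. For $0\le i<j$ this equals $re$ with $r\ge\frac12(\epsilon_j-1)|G|$. Since $g(re)\to0$ and $U(re)=o(r)$, formula (2) gives

$$E_i(z)\le-\tfrac12r|G|+o(r)<0$$

for all these $i$, once $j$ is large. Also $E_j(z)=0$.

The position of $L_{j+1}z$ is $w=-\epsilon_j^2G$, and (2) gives

$$E_{j+1}(z)=U(w)-\tfrac12w\cdot g(w)+\tfrac12\epsilon_j^2|g(w)|^2.$$

This is positive for large $j$ by Lemma A.6(a), contradicting Lemma A.2(b).

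**Log-concavity.** This is Lemma A.7.

**Polynomial potential.** Let $m$ be the degree of $U$ and $Q$ its leading homogeneous part. By Assumption 3.2, $Q\ge0$ and $m$ is even. If $m=2$, then $U$ is strictly convex, and the previous case applies.

For $m\ge4$, let $e$ maximize $Q$ on the unit sphere, and take $y=Re$ with $R\to\infty$. Then $g(y)=mQ(e)R^{m-1}(e+o(1))$, so $\Phi(y)>0$. The position of $L_1z_0(y,0)$ is $Ty=-mQ(e)R^{m-1}(e+o(1))$. Since $Q(-e)=Q(e)>0$, we have $U(Ty)\ge cR^{m(m-1)}$, whereas $H(z_0(y,0))=O(R^{2m-2})$. Thus $E_1(z_0(y,0))>0$, contradicting Lemma A.2(a). ∎

**Lemma A.3** (Bad points). *If $y$ is bad, then*

$$\Phi(y)\le0\quad\text{and}\quad\Phi(2y-G)\le\tfrac38\big(|G|^2-|g(2y-G)|^2\big).\tag{5}$$

*Proof.* Let $z=z_0(0,y)$ and $z'=z_0(y,0)$, so that $E_0(z)=-E_0(z')=\Phi(y)$. The position of $L_1z$ is $2y-G$, and by (2)

$$E_1(z)=\Phi(2y-G)+\tfrac38\big(|g(2y-G)|^2-|G|^2\big).$$

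The position of $L_1z'$ is $w=Ty$. Using (2) and $w-y=2w+g(y)=-2y-g(y)$, we get

$$\begin{aligned}E_1(z')&=U(w)-w\cdot g(w)+\tfrac12|g(w)|^2-U(y)+y\cdot g(y)-\tfrac12g(y)\cdot g(w)\\&=f(y)-f(w)+\tfrac14|g(w)-g(y)|^2.\end{aligned}$$

The two alternatives in Lemma A.2(a) are therefore exactly (5) and (4). ∎

We will use the following consequence of $(s-t)^2\ge-4st$. For any vectors $\xi,\xi'$ and $v\neq0$,

$$\tfrac14|\xi'-\xi|^2\ge-\frac{(v\cdot\xi)(v\cdot\xi')}{|v|^2}.\tag{6}$$

In particular, if $y$ is good and $w=Ty\ne0$, then taking $v=w$ gives

$$f(w)-f(y)\ge\frac{\big(y\cdot g(y)+|g(y)|^2\big)\big(w\cdot g(w)\big)}{|w|^2}.\tag{7}$$

**Lemma A.4** (Monotonicity). *If $T^ky$ is good for every $k\ge0$, then $f(y)\le0$.*

*Proof.* Suppose that $f(y)>0$. Put $w=Ty$ and

$$Y=y+\tfrac12G,\qquad W=w+\tfrac12G,\qquad\xi=g(y)-G,\qquad\xi'=g(w)-G.$$

Then $W=-Y-\xi$. Expanding the definitions gives

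$$2\Phi(y)+2f(y)=Y\cdot\xi-\tfrac14|g(y)+G|^2.$$

Since $y$ and $w$ are good, it follows that $Y\cdot\xi\ge2f(y)>0$ and $W\cdot\xi'\ge2f(w)>0$. In particular, $Y$ and $W$ are nonzero.

Set $\rho(y)=f(y)/|Y|^2$, and likewise $\rho(w)=f(w)/|W|^2$. Let $q=-W\cdot\xi=Y\cdot\xi+|\xi|^2>0$. By (4) and (6) with $v=W$, we have $f(w)-f(y)\ge2q\rho(w)$. Hence

$$f(y)\le\rho(w)\big(|W|^2-2q\big)=\rho(w)\big(|Y|^2-|\xi|^2\big).$$

Moreover $|\xi|\ge2f(y)/|Y|=2\rho(y)|Y|$, so

$$0<\rho(y)\le\rho(w)\big(1-4\rho(y)^2\big).$$

The same holds at every point of the orbit. Thus $\rho(T^ky)<\frac12$ for all $k$, while $\rho(T^ky)\ge\rho(y)(1-4\rho(y)^2)^{-k}\to\infty$. This is a contradiction. ∎

**Lemma A.5.** *The set of bad points is unbounded.*

*Proof.* Suppose that all points with $|y|\ge R_0>0$ are good. Define

$$\eta(y)=f(y)+\tfrac14|G|^2+\inf_{|v|\ge|y|}U(v).$$

We show that $\eta\le0$ at all such points, and then find one with $\eta>0$.

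**No distant point has $\eta>0$.** Suppose that $|y_0|\ge R_0$ and $\eta=\eta(y_0)>0$, and let $y_k=T^ky_0$. If $|y_k|\ge|y_0|$ and $f(y_k)\ge f(y_0)$, then $y_k$ is good and $y_k\cdot g(y_k)\ge\eta$. Hence

$$|y_{k+1}|^2=|y_k|^2+2y_k\cdot g(y_k)+|g(y_k)|^2\ge|y_k|^2+2\eta,$$

and $f(y_{k+1})\ge f(y_k)$. By induction the whole orbit is good and $|y_k|\to\infty$. By (7),

$$f(y_{k+1})-f(y_k)\ge\frac\eta2\Big(1-\frac{|y_k|^2}{|y_{k+1}|^2}\Big).$$

These terms have infinite sum, because $\prod_k|y_k|^2/|y_{k+1}|^2=0$. So $f(y_k)>0$ eventually, contradicting Lemma A.4.

**The case where $U(y)-|y|^2$ is unbounded below.** Let $\chi_n(y)=n|y|^2/(n+|y|^2)$, and let $v_n$ minimize $U-\chi_n$ over $\mathbb R^d$. Since $\chi_n\uparrow|\cdot|^2$, the minimum values tend to $-\infty$, and so $|v_n|\to\infty$. Since $\chi_n$ increases with $|y|$, the point $v_n$ also minimizes $U$ over $\{|y|\ge|v_n|\}$. Finally, $g(v_n)=\nabla\chi_n(v_n)=\theta v_n$ for some $\theta\in(0,2]$. Hence

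$$\eta(v_n)=\big(\theta-\tfrac14\theta^2\big)|v_n|^2>0$$

for large $n$, a contradiction.

**The case where $U(y)\ge|y|^2-C$.** Given $w$, a minimizer $y$ of $U(\cdot)+\frac12|\cdot+w|^2$ satisfies $Ty=w$. Comparing with the value at $0$ gives $\frac32|y|^2\le|y||w|+C$. So there is $R_1\ge R_0$ such that $|y|\le\frac34|w|$ whenever $|w|\ge R_1$.

Starting from such a $w$, take preimages in this way until they enter the ball of radius $R_1$. This gives $w=T^ny$ with $|y|<R_1$ and with $Ty,\dots,T^ny$ all good. By (4), $f(w)\ge\min_{|v|\le R_1}f(Tv)$. Thus $f$ is bounded below. By Assumption 3.2, $\eta(w)\to\infty$ as $|w|\to\infty$, a contradiction. ∎

**Lemma A.6** (Half-lines). *Suppose that Assumption 3.3 holds. Let $u(r)=U(y_0+re)$ with $|e|=1$. Then the slope $\sigma=\lim_{r\to\infty}u'(r)$ exists in $[0,\infty]$, and the following hold.*

*(a) If $\sigma=0$, then $u(r)-\frac12ru'(r)\to\infty$.*

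*(b) Let $y_0=G$. If $\sigma>G\cdot e$ or $G=0$, then $\Phi(G+re)>0$ for all large $r$.*

*(c) Let $y_0=G$ and $r>0$. If $\sigma>G\cdot e$ and $|g(G+se)|>|G|$ for all $s\ge r$, then $G+re$ is good.*

*Proof.* A convex or concave function is eventually monotone, so $\sigma$ exists. It is nonnegative because $u\to\infty$.

(a) Here $u'$ is eventually positive and decreasing. For a fixed large $r_0$ and all $r\geq r_0$, we have $u(r)\ge u(r_0)+(r-r_0)u'(r)$. So $ru'\le u+C$, and the claim follows.

(b) Put $\tau=G\cdot e$. Bounding $|y-\frac12g(y)|$ below by its component along $e$ gives

$$\Phi(G+re)\ge u-\tfrac12(r+\tau)u'+\tfrac18u'^2-\tfrac12\tau r-\tfrac98|G|^2.\tag{8}$$

If $G=0$ and $\sigma=0$, the claim follows from (a). If $\tau<\sigma<\infty$, the right side of (8) is $\frac12(\sigma-\tau)r+o(r)$. If $\sigma=\infty$, the limit $\lambda=\lim u'(r)/r\in[0,\infty]$ exists by Assumption 3.3, and there are three possibilities.

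- If $\lambda=\infty$, then $u/r^2\to\infty$, and we use $\Phi(y)\ge U(y)-\frac12|y+\frac12G|^2$.
- If $0<\lambda<\infty$, the right side of (8) is $(\frac18\lambda^2+o(1))r^2$.
- If $\lambda=0$, then $u'$ is eventually concave. Choose $r_0$ in the range of concavity with $u'(r_0)>\tau$. Then $u(r)\ge u(r_0)+\frac12(r-r_0)(u'(r)+u'(r_0))$, so the right side of (8) is at least
$$\tfrac12\big(u'(r_0)-\tau\big)r-\tfrac12(r_0+\tau)u'+\tfrac18u'^2-C\longrightarrow\infty.$$

(c) If $G+re$ is bad, then (5) gives $\Phi(G+2re)<0$, so $G+2re$ is bad. By induction $\Phi(G+2^nre)<0$ for all $n\ge1$, contradicting (b). ∎

**Lemma A.7.** *If $U$ is strictly convex and satisfies Assumption 3.3, then $0$ cannot be absorbing.*

*Proof.* By convexity, $y\cdot g(y)\ge U(y)$ for all $y$.

**Bounded gradient.** Suppose first that $g$ is bounded. The functions $e\mapsto U(re)/r$ are then equi-Lipschitz, so they converge uniformly on the unit sphere to a continuous limit $\sigma(e)$. Convexity gives $e\cdot g(re)\le\sigma(e)$, and strict convexity gives $\sigma(e)>G\cdot e$. By (2),

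$$\Phi(re)\ge\tfrac12r\big(\sigma(e)-G\cdot e\big)-o(r)$$

uniformly in $e$. So all distant points are good by Lemma A.3, contradicting Lemma A.5. From now on, $g$ is unbounded.

**A linear bound on $f$.** By convexity and Lemma A.6(c), a bad point $y=G+re$ has $e\cdot g(y)\le|G|$. Hence

$$U(y)\le U(G)+|G||y-G|,\qquad f(y)\le|G||y-G|+|G|^2-\inf U.$$

So there is $K>0$ such that

$$\max\{U(y),f(y)\}>K(1+|y|)\quad\Longrightarrow\quad y\text{ is good}.\tag{9}$$

Take $R_0\ge1$ with $U\ge0$ on $\{|y|\ge R_0\}$. Suppose that $|y|\ge R_0$ and $f(y)>2K|y|$. Then $y$ is good and $y\cdot g(y)\ge f(y)>0$. So $w=Ty$ satisfies $|w|>|y|$ and $w\cdot g(w)\ge f(w)>0$. By (7),

$$f(y)\le f(w)\,\frac{|w|^2+w\cdot g(y)}{|w|^2}=f(w)\,\frac{-w\cdot y}{|w|^2}\le f(w)\,\frac{|y|}{|w|}.$$

Thus $f(w)>2K|w|$, and by induction the whole orbit is good. This contradicts Lemma A.4. We conclude that

$$f(y)\le C(1+|y|)\quad\text{for all }y.\tag{10}$$

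**The gradient grows at most logarithmically.** The function $m(R)=\max_{|y|=R}U(y)$ is convex with $m(0)=0$. By convexity of $U$,

$$|g(y)|\le\frac{m(3R)-\inf U}{R}\quad\text{for }|y|\le2R.$$

Since $g$ is unbounded, $\Lambda(R)=m(R)/R$ increases to infinity.

Let $R$ be a large point of differentiability of $m$, and let $y$ attain $m(R)$. Then $y$ is good by (9), and $g(y)=m'(R)y/R$. The point $w=Ty$ is a negative multiple of $y$ with norm $R+m'(R)$, and $w\cdot g(w)\ge U(w)\ge0$. Hence $g(y)\cdot g(w)\le0$, and (4) gives

$$f(w)\ge f(y)+\tfrac14|g(y)|^2=Rm'-m-\tfrac14|G|^2.$$

By (10), there is a constant $C_1$ with $Rm'-m\le C_1(R+m')$ for almost every large $R$. Equivalently,

$$\Big(\frac m{R-C_1}\Big)'\le\frac{C_1R}{(R-C_1)^2}.$$

Integrating gives $\Lambda(R)=O(\log R)$ and $m(3R)\le(3+o(1))m(R)$. Therefore, for large $R$,

$$|g(y)|\le4\Lambda(R)=O(\log R)\quad\text{for }|y|\le2R.\tag{11}$$

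**The potential is nearly symmetric.** Fix a unit vector $e$. All constants in this step are independent of $e$. Let

$$u(r)=U(re),\qquad N(r)=\min_y\big\{U(y)+\tfrac12|y+re|^2\big\}.$$

Let $y_r$ be the minimizer and $\xi=g(y_r)$, so that $y_r=-re-\xi$ and $Ty_r=re$. The function $N$ is convex and continuously differentiable, with $N'(r)=-e\cdot\xi$ and $N(0)\le0$. In particular, $N(r)/r$ is nondecreasing.

Monotonicity of $g$ gives $|\xi|\le|g(-re)|=O(\log r)$. By (11), both $U(y_r)$ and $N(r)$ equal $U(-re)+O(\log^2r)$, and

$$f(y_r)=rN'-N+O(\log^2r),\qquad f(re)=ru'-u+O(\log^2r).$$

By (9), there is $R_1\geq2$ such that $y_r$ is good whenever $r\ge R_1$ and $N(r)\ge(K+1)r$. Let $r_0\in[R_1,\infty]$ be the first $r\geq R_1$ at which the latter inequality holds. For $r\ge r_0$, (4) gives $f(re)\ge f(y_r)$, that is,

$$\Big(\frac{u-N}r\Big)'\ge-\frac{C\log^2r}{r^2}.$$

If $r_0$ is finite, then $N(r_0)/r_0\le\max\{K+1,\Lambda(R_1)\}$, and $u\geq\inf U$. Integrating from $r_0$ gives $u\ge N-Cr$ for $r\ge r_0$. For $R_1\le r<r_0$ the same bound follows from $N<(K+1)r$. Hence

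$$U(y)\ge U(-y)-C|y|\quad\text{for }|y|\ge R_1.\tag{12}$$

**A good orbit violates the linear bound.** For large $R$, let $y_0$ attain $m(R)$. Put $\Lambda=\Lambda(R)$, $n=\lfloor R/(64\Lambda)\rfloor$ and $y_k=T^ky_0$. By (11) and induction,

$$|(-1)^ky_k-y_0|\le4\Lambda k\le R/16\quad\text{for }k\le n.$$

By (11) and (12), $U(y_k)\ge\Lambda R-CR-\frac14\Lambda R\ge\frac12\Lambda R$. So each such $y_k$ is good by (9), and $y_k\cdot g(y_k)\ge\frac12\Lambda R$. By (7), $f(y_{k+1})-f(y_k)\ge\Lambda^2/16$ for $k<n$.

Since $f(y_0)\ge-4\Lambda^2-\frac14|G|^2$ and $\Lambda=O(\log R)$, we obtain $f(y_n)\ge c\Lambda R$. As $\Lambda\to\infty$ and $|y_n|\le2R$, this contradicts (10). ∎

### A.3 Rates and the funnel

**Proof of Theorem 3.7.** (a) After a linear change of variables, we may take $M=I$ and $\epsilon_{\rm init}=1$. We have $U(y)=\frac12y\cdot Ay+o(|y|^2)$.

Let $0<\delta<1$ and $|x|\le\delta|y|$. The position of $L_1z_0(y,x)$ is $2x-y-\nabla U(y)$. By (2), up to errors $O(\delta|y|^2)+o(|y|^2)$ as $|y|\to\infty$,

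$$E_0(z_0(x,y))=\tfrac18|Ay|^2,\qquad E_1(z_0(y,x))=\tfrac12\big(|A(I+A)y|^2-|Ay|^2\big).$$

Both quadratic forms are positive definite. Fix $\delta$ small enough. Then for large $R$, all $|x|\le R$ and all $R/\delta\le|y|\le2R/\delta$, both energy errors are at least $1$, and the energies of $z_0(x,y)$ and $z_0(y,x)$ are at most $CR^2$.

By (1), $\omega_0(x,y)\ge\Pr(\beta<1,\ \alpha>CR^2)\geq e^{-CR^2}$. By (3), both $k(x,y)$ and $k(y,x)$ are at least $e^{-CR^2}$. Let $B_R$ be the ball of radius $R$. Integrating over $y$, and using that $\pi$ is bounded, gives a constant $C_2$ such that

$$P^2(x,\mathrm dx')\ge e^{-C_2R^2}\pi(\mathrm dx')\quad\text{for }x,x'\in B_R.$$

Let $\phi$ have mean zero under $\pi$ and oscillation at most $1$. By reversibility, with norms in $L^2(\pi)$,

$$\|\phi\|_2^2-\|P\phi\|_2^2=\tfrac12\iint(\phi(x)-\phi(x'))^2\,\pi(\mathrm dx)P^2(x,\mathrm dx')\ge e^{-C_2R^2}\big(\|\phi\|_2^2-\pi(B_R^c)\big).$$

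The function $P\phi$ satisfies the same hypotheses, so iteration gives

$$\|P^n\phi\|_2^2\le\pi(B_R^c)+(1-e^{-C_2R^2})^n.$$

Now use $\pi(B_R^c)\le e^{-cR^2}$ and take $R^2=(\log n)/(2C_2)$. This gives $\|P^n\phi\|_2\le Cn^{-\gamma}$. The claim follows from the Cauchy–Schwarz inequality, with $\phi=\mathbf 1_B-\pi(B)$ for an arbitrary measurable $B$.

(b) For $z=(x,p)$, formula (2) gives

$$E_j(z)=\tfrac{\epsilon_j^2}8\Big(\big|(1-\tfrac12\epsilon_j^2)x+\epsilon_jp\big|^2-|x|^2\Big).$$

Let $j_*$ be the integer with $\epsilon_{j_*}<2<\epsilon_{j_*+1}$. Consider the finitely many indices $j$ from $\min\{0,j_*\}$ to $\max\{0,j_*+1\}$. There is $\delta>0$ such that, whenever $|p|\le\delta|x|$, these indices satisfy

$$E_j(z)\le-\delta|x|^2\ \text{ for }j\le j_*,\qquad E_j(z)\ge\delta|x|^2\ \text{ for }j>j_*.$$

If also $\alpha<\delta|x|^2$, then $J(z)=j_*$ and $E_{j_*}(L_{j_*}z)>\alpha$. But the selector (1) only returns exponents whose energy error is below $\alpha$, so the reversibility check fails. Hence

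$$1-P(x,\{x\})\le\Pr(|p|>\delta|x|)+2e^{-\delta|x|^2}\le Ce^{-c|x|^2}.$$

Let $B_n=\{x_1>0,\ |x|^2\ge C_3\log n\}$, with $C_3$ so large that this bound is at most $1/(4n)$ on $B_n$ for large $n$. Then $\mu P^n(B_n)\ge\frac34\mu(B_n)=\frac32\pi(B_n)$. Therefore $\|\mu P^n-\pi\|_{\rm TV}\ge\frac12\pi(B_n)$, which is at least $n^{-\gamma'}$ for some $\gamma'$ and all large $n$. ∎

**Proof of Proposition 4.1.** Fix $x=(t_x,\zeta_x)$ and $\zeta\ne2\zeta_x$, and let $y=(R,\zeta)$ with $R\to\infty$. Then

$$\nabla U(y)=\Big(\frac R9+\frac{d-1}{2\kappa}\Big)e_1+o(1).$$

By (2), $E_0(z_0(x,y))=cR^2+O(R)>0$ for large $R$.

The position of $L_1z_0(y,x)$ is $w=2x-y-\epsilon_{\rm init}^2M^{-1}\nabla U(y)$. Its first coordinate is at most $-R$ for large $R$. Its $\zeta$-component either diverges or converges to $2\zeta_x-\zeta\ne0$. Hence $U(w)\ge ce^{R/\kappa}-C$, whereas $H(z_0(y,x))=O(R^2)$. So $E_1(z_0(y,x))>0$ for large $R$.

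By Lemma A.2(a), $x$ is not absorbing, and Theorem 3.4 completes the proof. ∎
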